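# Perturbation expansions of all orders for the truncated singular value decomposition: optimal error bounds and the threshold of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu, Chunikhina and Raich bounded the error of linearizing the truncated singular value decomposition (TSVD) about a rank-$r$ matrix, for perturbations of any size. We determine, up to an absolute constant, the best bound of this kind at every order. It holds about every matrix with a singular value gap, in every unitarily invariant norm, and for every perturbation, including those for which the perturbation series diverges. The constant does not depend on the order. The main step is a Davis–Kahan theorem of all orders for spectral projectors. We then show that under Gaussian noise the series converges beyond the worst-case range, at an explicit rate, for signals of any rank. For signals of fixed rank, the threshold of convergence is exactly the Baik–Ben Arous–Péché threshold, whatever the size of the gap.

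## 1. Introduction

Algorithms and estimators that use the TSVD are commonly analyzed by expanding it in powers of a perturbation. Such an analysis must control the error left after $k$ terms, and it must know when further terms stop helping. This paper studies both questions.

For invariant subspaces, the bounds of order zero are due to Davis and Kahan [2] and Wedin [3]. Higher orders are covered by the contour method of Kato [4]. Let $\tau$ be the spectral norm of the perturbation divided by half the gap. For an isolated eigenvalue, that method bounds the remainder of order $k$ by $\tau^{k+1}/(1-\tau)$. This estimate blows up as $\tau\to1$ and is unavailable for $\tau\ge1$. Koltchinskii and Lounici [5] gave a first-order bound for all $\tau$. Xia [6] and Wahl [7] studied the full series under smallness conditions. More recently, local higher-order expansions for low-rank models were developed in [8]. Li, Cohen and Puzis [9] obtained null-space series of all orders and computed their radii of convergence for individual noise realizations.

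For the TSVD itself, Feppon and Lermusiaux [10] found the first derivative. Vu, Chunikhina and Raich [1] found the second derivative at a rank-$r$ matrix. They also proved that the first-order remainder there is at most $4(1+\sqrt2)\|\Delta\|_F^2/\sigma_r$ for *every* perturbation $\Delta$, although the TSVD is discontinuous. They asked for a second-order expansion and a global bound at matrices of higher rank, and for bounds adapted to random noise.

We treat these questions at all orders. First, we prove that the remainder $R_k$ of order $k\ge1$ always satisfies
$$
\|R_k(\Delta)\|\le 34\,\frac{\sigma_r+\sigma_{r+1}}{\sigma_r-\sigma_{r+1}}\left(\frac{2\|\Delta\|_2}{\sigma_r-\sigma_{r+1}}\right)^{k}\|\Delta\|,
$$
and that no constant below $1$ works, for any matrix, order or norm. For spectral projectors, the corresponding result replaces the classical factor $1/(1-\tau)$ by an absolute constant and removes the condition $\tau<1$. Second, we give an explicit geometric rate of convergence under Gaussian noise. Finally, for fixed rank we identify the onset of divergence with the phase transition of [11, 12]. Both the deterministic and the random bounds use an integration contour that moves holomorphically with the perturbation parameter.

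## 2. Notation and definitions

The symbols $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms. The Ky Fan norm $\|\cdot\|_{(l)}$ is the sum of the $l$ largest singular values. A norm $\|\cdot\|$ without subscript is an arbitrary unitarily invariant norm. The Euclidean length of a vector is $|v|$.

Let $X\in\mathbb R^{m\times n}$, $m\ge n>r\ge1$, have the SVD $\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_n$. Put $\sigma_i=0$ for $n<i\le m$. We assume $\sigma_r>\sigma_{r+1}$ and write
$$
\delta=\tfrac12(\sigma_r-\sigma_{r+1}),\qquad \mu=\tfrac12(\sigma_r+\sigma_{r+1}).
$$

**Definition 1.** The $r$-TSVD is $\mathcal P_r(X)=\sum_{i\le r}\sigma_iu_iv_i^T$. For a real symmetric matrix $M$ with eigenvalues $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, the projector onto $r$ leading eigenvectors is $\Pi_r(M)$. When a perturbed matrix has ties, any choice is allowed.

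**Definition 2.** The coefficient of $t^j$ in the Taylor series of $\mathcal P_r(X+t\Delta)$ at $t=0$ is $\mathcal P_r^{(j)}(\Delta)$. The remainder of order $k$ is
$$
R_k(\Delta)=\mathcal P_r(X+\Delta)-\sum_{j=0}^k\mathcal P_r^{(j)}(\Delta).
$$
Likewise, $\Pi_r^{(j)}(\Gamma)$ is the coefficient of $t^j$ in $\Pi_r(M+t\Gamma)$.

We use the dilation
$$
H(Y)=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}.
$$
Each singular pair $(u,v)$ of $Y$ gives an eigenvector $(u,v)/\sqrt2$ of $H(Y)$. With these eigenvectors, and with subscripts denoting blocks,
$$
\mathcal P_r(Y)=2\,[H(Y)\,\Pi_r(H(Y))]_{12}.\tag{1}
$$

## 3. Preliminaries

The first two propositions are classical. The last two are needed only for Section 6.

**Proposition 1** (see [13]).

1. For symmetric $A$ and $E$, $\|\operatorname{diag}(\lambda_i(A+E)-\lambda_i(A))\|\le\|E\|$.
2. An inequality $\|Y\|\le c\|Z\|$ that holds for all Ky Fan norms holds for all unitarily invariant norms.
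3. $\|Z\|_{(l)}=\min\{\|Z_1\|_*+l\|Z_2\|_2:Z=Z_1+Z_2\}$.

**Proposition 2** ([4, 14]). Let $M=\sum_i\lambda_iP_i$ be a spectral decomposition of a symmetric matrix, and let $f$ be holomorphic near its spectrum. Then $f(M+t\Gamma)$ is holomorphic near $t=0$. Its $j$-th coefficient, written with divided differences, is
$$
\sum_{i_0,\dots,i_j}f[\lambda_{i_0},\dots,\lambda_{i_j}]\,P_{i_0}\Gamma P_{i_1}\cdots\Gamma P_{i_j}.
$$

Let $\ell_1,\ell_2,\dots$ be the creation operators on the full Fock space. They satisfy $\ell_a^*\ell_a=1$ and $\ell_a^*\ell_b=0$ for $a\ne b$. The operators $\ell_a+\ell_a^*$ form a free semicircular family.

**Proposition 3** (Bandeira, Boedihardjo and van Handel [15, Theorem 2.10]). Let $A_0,\dots,A_p$ be Hermitian $N\times N$ matrices and let $g_1,\dots,g_p$ be independent standard Gaussians. Put
$$
v_1^2=\Big\|\sum_{a\ge1}A_a^2\Big\|_2,\qquad v_2^2=\sup_{\|Z\|_F\le1}\sum_{a\ge1}|\operatorname{tr}A_aZ|^2 .
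$$
There is an absolute constant $C_0$ such that, for $u\ge0$, with probability at least $1-e^{-u^2}$, every eigenvalue of $A_0+\sum g_aA_a$ lies within
$$
C_0\big(\sqrt{v_1v_2}\,(\log N)^{3/4}+v_2u\big)
$$
of the spectrum of $A_0\otimes1+\sum A_a\otimes(\ell_a+\ell_a^*)$.

**Proposition 4** (Benaych-Georges and Nadakuditi [12]). Let $m\to\infty$ and $n/m\to\beta\in(0,1]$, with the rank and the nonzero singular values of $X$ fixed. Let $\Delta$ have independent $\mathcal N(0,1/m)$ entries. For $t>0$ and $i\le\operatorname{rank}X$, almost surely
$$
\sigma_i(X+t\Delta)^2\to\begin{cases}(\sigma_i^2+t^2)(\sigma_i^2+\beta t^2)/\sigma_i^2,&\sigma_i>t\beta^{1/4},\\ t^2(1+\sqrt\beta)^2,&\text{otherwise.}\end{cases}
$$

## 4. Perturbation expansions for the $r$-TSVD

The terms of the series follow directly from (1) and Proposition 2.

**Corollary 1.** Let $H(X)=\sum_i\lambda_iP_i$. Put $f(z)=z$ for $\operatorname{Re}z>\mu$ and $f(z)=0$ for $\operatorname{Re}z<\mu$. Then
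$$
\mathcal P_r^{(j)}(\Delta)=2\sum_{i_0,\dots,i_j}f[\lambda_{i_0},\dots,\lambda_{i_j}]\,\big[P_{i_0}H(\Delta)P_{i_1}\cdots H(\Delta)P_{i_j}\big]_{12}.
$$

For $j=2$, the coefficient $f[a,b,c]$ equals $a/((a-b)(a-c))$ if only $a$ exceeds $\mu$. It equals $-c/((a-c)(b-c))$ if only $c$ is below $\mu$, and it vanishes if all three lie on one side. This is the second-order expansion requested in [1]. The difficulty lies in the remainder, as the following example indicates.

**Example 1.** Take $r=1$, $X=\operatorname{diag}(2,0)$ and $\Delta=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, so that $\|\Delta\|_2=\delta$. With $J=\operatorname{diag}(1,-1)$,
$$
\mathcal P_1(X+t\Delta)=\frac{1+\sqrt{1+t^2}}2\left(I+\frac{J+t\Delta}{\sqrt{1+t^2}}\right).
$$
Hence $\|\mathcal P_1^{(j)}(\Delta)\|_2\sim(2\pi j)^{-1/2}$. The norms of the first $k$ terms have a sum of order $\sqrt k$, and the norms of the remaining terms have an infinite sum. A bound that is uniform in $k$ must therefore use cancellation between different orders.

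## 5. Error bounds for the $r$-TSVD

We begin with spectral projectors.

**Theorem 1.** Let $M$ be real symmetric with $\lambda_r(M)-\lambda_{r+1}(M)=2\delta>0$. For every real symmetric $\Gamma$, every $k\ge0$ and every unitarily invariant norm,
$$
\Big\|\Pi_r(M+\Gamma)-\sum_{j=0}^k\Pi_r^{(j)}(\Gamma)\Big\|\le17\left(\frac{\|\Gamma\|_2}{\delta}\right)^k\frac{\|\Gamma\|}{\delta}.
$$

Appendix B contains the proof. Subtracting two leading projectors gives the same bound for any isolated group of consecutive eigenvalues, with constant $34$ and with $2\delta$ the smaller adjacent gap. Singular subspaces are covered by taking $M=H(X)$.

Our main result for the TSVD is proved in Appendix C.

**Theorem 2.** For every $\Delta\in\mathbb R^{m\times n}$, every $k\ge1$ and every unitarily invariant norm,
$$
\|R_k(\Delta)\|\le c\,\frac\mu\delta\left(\frac{\|\Delta\|_2}{\delta}\right)^k\|\Delta\|\tag{2}
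$$
with $c=34$. For each fixed $X$, $k$ and norm, (2) fails for some $\Delta$ if $c<1$. If $c<1/\sqrt2$, it fails for some $\Delta$ with $\|\Delta\|_2<\delta$.

**Remark 1.** If $X$ has rank $r$, then $\mu=\delta$ and (2) reads
$$
\|R_k(\Delta)\|\le34\,(2\|\Delta\|_2/\sigma_r)^k\|\Delta\|.
$$
For $k=1$ and the Frobenius norm, this is the bound of [1] with a larger numerical constant and with one factor $\|\Delta\|_F$ replaced by $\|\Delta\|_2$.

**Remark 2.** The value $\|\Delta\|_2=\delta$ is where the gap can first close, the TSVD can first jump, and the series can reach its radius of convergence. The bound (2) passes through this value without deterioration.

## 6. An application to matrix denoising

Suppose that $X$ is estimated by $\mathcal P_r(X+\Delta)$, where $\Delta$ is random. Since (2) holds for every realization, it can be integrated without excluding an exceptional event. For independent $\mathcal N(0,\nu^2)$ entries and $p\ge2$, Gaussian concentration [16] gives $(\mathbb E\|\Delta\|_2^p)^{1/p}\le\nu(\sqrt m+\sqrt n+\sqrt p)$. Therefore
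$$
\big(\mathbb E\|R_k(\Delta)\|_2^2\big)^{1/2}\le34\,\mu\left(\frac{\nu(\sqrt m+\sqrt n+\sqrt{2k+2})}{\delta}\right)^{k+1}.
$$

This estimate still treats the direction of the noise as adversarial. To improve it, rescale so that $\nu^2=1/m$. For $\sigma_{r+1}<s<\sigma_r$, define nonnegative numbers by
$$
\alpha_p^2=\frac1m\sum_{i=1}^p\frac{s^2}{(s^2-\sigma_i^2)^2}\quad(p=n,m),\qquad
\gamma=\frac1m\sum_{i=1}^n\frac{\sigma_i^2}{(s^2-\sigma_i^2)^2},\qquad
\theta^2=\gamma+\alpha_n\alpha_m .
$$

**Theorem 3.** For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose that $\varepsilon m\le n\le m$, $\|X\|_2\le1/\varepsilon$ and $\sigma_{r+1}+\varepsilon\le s\le\sigma_r-\varepsilon$. Let $\Delta$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-Ce^{-m/C}$,
$$
\|\mathcal P_r^{(j)}(\Delta)\|_F\le C\sqrt r\,(\theta+\varepsilon)^j\qquad\text{for all }j\ge0,
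$$
and $\sum_jt^j\mathcal P_r^{(j)}(\Delta)=\mathcal P_r(X+t\Delta)$ for all real $t$ with $|t|<1/(\theta+\varepsilon)$. In particular, if $\theta+\varepsilon<1$, then on this event
$$
\|R_k(\Delta)\|_F\le\frac{C\sqrt r\,(\theta+\varepsilon)^{k+1}}{1-\theta-\varepsilon}\qquad\text{for all }k\ge0.
$$

The proof is in Appendix D. Neither $r$ nor the rank of $X$ is required to be small. For fixed rank, the resulting range of convergence is exact, as we prove in Appendix E.

**Theorem 4.** In the setting of Proposition 4, with $\sigma_r>\sigma_{r+1}$, the radius of convergence of $\sum_jt^j\mathcal P_r^{(j)}(\Delta)$ tends almost surely to $\sigma_r\beta^{-1/4}$.

**Remark 3.** In the original units, the worst-case criterion $\|\Delta\|_2<\delta$ asks asymptotically for
$$
\sigma_r-\sigma_{r+1}>2\nu(\sqrt m+\sqrt n).
$$
Theorem 4 places the true threshold for fixed rank at
$$
\sigma_r=\nu(mn)^{1/4}.
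$$
The series converges above this threshold and diverges below it. Thus the expansion is valid as long as the $r$-th singular value stays separated from the noise spectrum.

## 7. Conclusion

We determined the best global bound for the remainder of the TSVD expansion, at every order and every matrix with a gap, to within a factor of $34$. Under Gaussian noise we obtained a larger range of convergence, which is exact for fixed rank. We have not determined the best constants in Theorems 1 and 2. Nor have we proved that the rate in Theorem 3 is optimal when the rank grows with the dimension.

## Appendix A. Auxiliary lemmas

In Appendices A–C, $A$ and $E$ are real symmetric, $\lambda_r(A)\ge1$ and $\lambda_{r+1}(A)\le-1$. Put
$$
B=A+E,\qquad\tau=\|E\|_2,\qquad G_0=(A-iy)^{-1},\qquad \Pi^+=\tfrac12(I+\operatorname{sgn}B),
$$
with the convention $\operatorname{sgn}0=-1$. For real $y$ we have $\|G_0\|_2\le(1+y^2)^{-1/2}$. The first lemma is a form of the Davis–Kahan theorem.

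**Lemma 1.** $\|\operatorname{sgn}B-\operatorname{sgn}A\|\le2\|E\|$.

*Proof.* The difference $Z=\operatorname{sgn}B-\operatorname{sgn}A$ satisfies $|B|Z+Z|A|=E'$, where $E'=E-(\operatorname{sgn}B)E(\operatorname{sgn}A)$. Hence $Z=\int_0^\infty e^{-u|B|}E'e^{-u|A|}\,du$. Now use $|B|\succeq0$ and $|A|\succeq I$. ∎

**Lemma 2.** If $|\varphi(x)|\le1+|x|$ for all real $x$, then $\|\varphi(B)(\Pi_r(B)-\Pi^+)\|\le\tau^k\|E\|$ for all $k\ge0$.

*Proof.* The two projectors are diagonal in the eigenbasis that defines $\Pi_r(B)$. They differ at the indices $i\le r$ with $\lambda_i(B)\le0$ and at the indices $i>r$ with $\lambda_i(B)>0$. At each such index,
$$
1+|\lambda_i(B)|\le|\lambda_i(B)-\lambda_i(A)|.
$$
By Proposition 1(1), the norm is at most $\|E\|$, and there are no such indices if $\tau<1$. ∎

**Lemma 3.** For $k\ge1$, the Taylor remainder of order $k$ of $E\mapsto|A+E|$ has norm at most $\tau^k\|E\|$.

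*Proof.* In the formula $|B|=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\big(I+iy(B-iy)^{-1}\big)dy$, insert
$$
(B-iy)^{-1}=\sum_{j=0}^k(-G_0E)^jG_0+(-G_0E)^{k+1}(B-iy)^{-1}.
$$
Since $\|y(B-iy)^{-1}\|_2\le1$, the last term contributes at most
$$
\frac{\tau^k\|E\|}{\pi}\int_{\mathbb R}(1+y^2)^{-(k+1)/2}dy\le\tau^k\|E\|.
$$
The term $j=0$, together with $I$, gives $|A|$. The integrals for $j\ge2$ converge absolutely, so the principal value for $j=1$ exists too. These terms are homogeneous of degree $j$ in $E$. By the bound just proved, they are the Taylor terms. ∎

## Appendix B. Proof of Theorem 1

Assume first that $\|E\|_2\le1$. For real $t\in(-1,1)$ we have
$$
S(t):=\operatorname{sgn}(A+tE)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(A+tE-iy)^{-1}dy=\sum_{j\ge0}S_jt^j.\tag{3}
$$
For $j\ge1$, $S_j=\frac1\pi\int(-G_0E)^jG_0\,dy$ has spectral norm at most $1$. So $S$ extends holomorphically to $|t|<1$. The main task is to prove
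$$
\Big\|\sum_{j=1}^kS_j\Big\|\le14.5\,\|E\|\qquad\text{for all }k\ge1.\tag{4}
$$

**Step 1: a moving contour.** For complex $|t|<1$ let $q=\sqrt{1-t^2}$ be the principal root. Then $|\arg q|<\pi/4$, so $\operatorname{Re}q\ge|q|/\sqrt2$. We replace the imaginary axis in (3) by the line $iq\mathbb R$. The next two lemmas are proved at the end of this appendix.

**Lemma 4.** Let $|t|<1$ and $y\in\mathbb R$. If $v$ is a complex vector and $f=(A+tE-iyq)v$, then
$$
(1-|t|^2+y^2)|v|^2\le|f|^2-2\operatorname{Re}(t\,f^*Ev)+\frac{|f|^2}{(\operatorname{Re}q)^2}.
$$

Taking $f=0$ shows that $G(t,y)=(A+tE-iyq)^{-1}$ exists. Put $F=q^{-1/2}G$, and let $\langle\cdot\rangle_\rho$ denote the average over the circle $|t|=\rho$.

**Lemma 5.** For $0<\rho<1$,
$$
\frac1\pi\int_{\mathbb R}\langle F^*F\rangle_\rho\,dy\preceq\kappa(\rho)I,\qquad
\frac1\pi\int_{\mathbb R}\langle FF^*\rangle_\rho\,dy\preceq\kappa(\rho)I,\qquad
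\kappa(\rho)=\frac{3.78}{(1-\rho^2)\sqrt{1+\rho^2}}.
$$

For real $t$, differentiate (3) and substitute $qy$ for $y$. This gives
$$
\frac{S'(t)}{1-t^2}=-\frac1\pi\int_{\mathbb R}F(t,y)\,E\,F(t,y)\,dy.\tag{5}
$$
The function $F$ is holomorphic in $t$ and is $O(1/|y|)$ at infinity, locally uniformly in $t$. Both sides of (5) are therefore holomorphic, and (5) holds on the whole disc.

**Step 2: weighted partial sums.** Let $Q_p$ be the coefficient of $t^p$ in (5). Then $Q_p=\Phi(E)$, where $\Phi$ is the linear map
$$
\Phi(Z)=-\frac1\pi\int_{\mathbb R}\langle t^{-p}FZF\rangle_\rho\,dy .
$$
For unit vectors $u$ and $v$,
$$
|u^*FZFv|\le\|Z\|_2|F^*u||Fv|,\qquad\|Fuv^*F\|_*=|Fu||F^*v|.
$$
By Cauchy–Schwarz and Lemma 5, $\Phi$ has norm at most $\rho^{-p}\kappa(\rho)$ for both the spectral and the nuclear norm. Parts 2 and 3 of Proposition 1 now give $\|Q_p\|\le\rho^{-p}\kappa(\rho)\|E\|$.

For $p\ge1$ choose $\rho^2=p/(p+2)$. Then $\rho^{-p}\le e(p+1)/(p+2)$: after taking logarithms, this is the inequality $\int_{1-h}^{1+h}\log x\,dx\le0$ with $h=1/(p+1)$. It follows that
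$$
\|Q_p\|\le\frac{3.78\,e}{2\sqrt2}\sqrt{(p+1)(p+2)}\,\|E\|\le3.65\sqrt{(p+1)(p+2)}\,\|E\|.
$$
Letting $\rho\to0$ gives the same bound for $p=0$.

The sum $W_k=\sum_{j=1}^kjS_j$ is the coefficient of $t^{k-1}$ in $S'(t)/(1-t)$. Thus $W_k=Q_{k-1}+Q_{k-2}$, with $Q_{-1}=0$, and
$$
\|W_k\|\le3.65\big(\sqrt{k(k+1)}+\sqrt{k(k-1)}\big)\|E\|\le7.3\,k\,\|E\|.\tag{6}
$$

**Step 3: removing the weights.** We follow the argument of Tauber's second theorem [17]. Let $x=e^{-2/k}$. Put $d_j=(1-x^j)/j$ for $j\le k$ and $d_j=-x^j/j$ for $j>k$. Summation by parts gives
$$
\sum_{j=0}^kS_j-S(x)=\sum_{j\ge1}d_j\,jS_j=\sum_{j\ge1}(d_j-d_{j+1})W_j.
$$
The sequence $d_j$ decreases up to $j=k+1$ and increases afterwards. Hence
$$
\sum_{j\ge1}j|d_j-d_{j+1}|=\sum_{j\ge1}|d_j|+2k|d_{k+1}|
\le\int_0^2\frac{1-e^{-u}}u\,du+\int_2^\infty\frac{e^{-u}}u\,du+2e^{-2}.
$$
The three terms are below $1.34$, $0.07$ and $0.28$, so their sum is below $1.7$. Lemma 1 gives $\|S(x)-S_0\|\le2\|E\|$. Since $1.7\cdot7.3+2<14.5$, (6) implies (4).

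**Step 4: perturbations of any size.** Now let $E\ne0$ be arbitrary, and let $S_j$ be the coefficients belonging to $E/\tau$. The Taylor terms of $\operatorname{sgn}(A+E)$ are $\tau^jS_j$. By (4), each block sum $S_{a,b}=\sum_{j=a}^bS_j$ with $a\ge1$ has norm at most $29\|E\|/\tau$.

If $\tau<1$, the remainder equals
$$
\sum_{j>k}\tau^jS_j=\sum_{b>k}(\tau^b-\tau^{b+1})S_{k+1,b},
$$
and has norm at most $29\tau^k\|E\|$. If $\tau\ge1$ and $k\ge1$, write
$$
\sum_{j=1}^k\tau^jS_j=\tau S_{1,k}+\sum_{a=2}^k(\tau^a-\tau^{a-1})S_{a,k}.
$$
The weights are nonnegative and add up to $\tau^k$, so this sum has norm at most $29\tau^k\|E\|$. Using Lemma 1 when $\tau\ge1$, we conclude that for all $\tau$ and all $k\ge0$,
$$
\Big\|\operatorname{sgn}B-\sum_{j=0}^k\tau^jS_j\Big\|\le31\,\tau^k\|E\|.\tag{7}
$$

Finally, take $A=(M-\bar\lambda I)/\delta$ and $E=\Gamma/\delta$, where $\bar\lambda$ is the midpoint of the gap. The projectors $\Pi^+$ and $\Pi_r(B)$ agree for small $E$, so they have the same Taylor terms. By (7) and Lemma 2 with $\varphi=1$, the theorem holds with constant $31/2+1<17$. ∎

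### B.1. Proof of Lemma 4

Write $t=t_1+it_2$ and $q=q_1+iq_2$, and put $b=-t_1/q_1$. The imaginary part of $q^2=1-t^2$ gives $q_2=bt_2$. The real part then gives
$$
|q|^2-2b\operatorname{Re}(\bar tq)=q_1^2-q_2^2+2t_1^2=1+|t|^2.\tag{8}
$$
The numbers $a=v^*Av$ and $v^*Ev$ are real. Multiplying $v^*f$ by $\bar t$ and taking imaginary parts therefore eliminates $E$:
$$
t_2a=-\operatorname{Im}(\bar t\,v^*f)-y\operatorname{Re}(\bar tq)|v|^2.
$$
Using this identity, (8) and $|Av|\ge|v|$, we obtain
$$
\begin{aligned}
|(A-iyq)v|^2&=|Av|^2+y^2|q|^2|v|^2+2yb\,t_2a\\
&\ge\big(1+y^2(1+|t|^2)\big)|v|^2-2yb\operatorname{Im}(\bar t\,v^*f)\\
&\ge(1+y^2)|v|^2-b^2|f|^2 .
\end{aligned}
$$
The last line uses $2|yb\,t||v||f|\le y^2|t|^2|v|^2+b^2|f|^2$. On the other hand, $(A-iyq)v=f-tEv$, so
$$
|(A-iyq)v|^2\le|f|^2-2\operatorname{Re}(t\,f^*Ev)+|t|^2|v|^2.
$$
Combine the two inequalities and use $b^2\le1/q_1^2$. ∎

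### B.2. Proof of Lemma 5

Fix $y$ and a unit vector $f$. The function $h(t)=f^*(I-2tEG(t,y))f$ is holomorphic in the disc, and $h(0)=1$. The weight $w=\operatorname{Re}(1/q)$ satisfies
$$
|q|^{-1}\le\sqrt2\,w,\qquad w/(\operatorname{Re}q)^2\le\sqrt2\,|q|^{-3}.
$$
Apply Lemma 4 to $v=Gf$, multiply by $\sqrt2\,w$ and average. This yields
$$
(1-\rho^2+y^2)\langle|Ff|^2\rangle_\rho\le\sqrt2\,\langle w\operatorname{Re}h\rangle_\rho+2\langle|1-t^2|^{-3/2}\rangle_\rho.\tag{9}
$$

We move the first average to the real axis. Let $d\chi(x)=dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$, and put $c_j=\int x^{2j}d\chi$. Then $1/q=\sum c_jt^{2j}$. Writing $h=\sum h_jt^j$, Parseval's identity gives
$$
\langle w\operatorname{Re}h\rangle_\rho=1+\frac12\sum_{j\ge1}c_j\rho^{4j}\operatorname{Re}h_{2j}
=\operatorname{Re}\int\frac{2+h(\rho^2x)+h(-\rho^2x)}4\,d\chi(x).
$$
For real $t$, the matrix $K=tE(A-iyq)^{-1}$ has spectral norm at most $|t|$, and $h(t)=2f^*(I+K)^{-1}f-1$. Since $q$ is even, replacing $t$ by $-t$ replaces $K$ by $-K$. Therefore
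$$
\left|\frac{2+h(t)+h(-t)}4\right|=|f^*(I-K^2)^{-1}f|\le\frac1{1-t^2}.
$$
It follows that
$$
\langle w\operatorname{Re}h\rangle_\rho\le\int\frac{d\chi(x)}{1-\rho^4x^2}=(1-\rho^4)^{-1/2}.
$$

For the second average in (9), Parseval's identity and Euler's transformation give
$$
\langle|1-t^2|^{-3/2}\rangle_\rho={}_2F_1(\tfrac34,\tfrac34;1;\rho^4)=\frac{{}_2F_1(\frac14,\frac14;1;\rho^4)}{\sqrt{1-\rho^4}}\le\frac{1.181}{\sqrt{1-\rho^4}}.
$$
Here we used Gauss's value ${}_2F_1(\frac14,\frac14;1;1)=\sqrt\pi/\Gamma(\frac34)^2<1.181$.

The right side of (9) is thus at most $3.78/\sqrt{1-\rho^4}$. Divide by $\pi(1-\rho^2+y^2)$ and integrate in $y$ to get the first assertion. The second follows from $F(t,y)^*=F(\bar t,-y)$. ∎

## Appendix C. Proof of Theorem 2

### C.1. The upper bound

Take $A=(H(X)-\mu I)/\delta$ and $E=H(\Delta)/\delta$, so that $\tau=\|\Delta\|_2/\delta$ and $H(X+\Delta)=\mu I+\delta B$. Then
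$$
H(X+\Delta)\Pi_r(B)=\mu\Pi^++\frac\delta2(B+|B|)+(\mu I+\delta B)(\Pi_r(B)-\Pi^+).
$$
Let $Z$ be the remainder of order $k$ of this symmetric matrix. Apply (7) to the first term and Lemma 3 to the second. The third vanishes for small $E$, and Lemma 2 bounds it with $\varphi(x)=1+\delta x/\mu$. Since $\delta\le\mu$,
$$
\|Z\|\le(15.5\mu+\tfrac12\delta+\mu)\tau^k\|E\|\le17\mu\tau^k\|E\|.
$$

By (1), $R_k(\Delta)=2Z_{12}$. With $J=\operatorname{diag}(I_m,-I_n)$ we have $H(Z_{12})=\frac12(Z-JZJ)$. Also $\|H(Y)\|_{(2l)}=2\|Y\|_{(l)}$ for $l\le n$. Hence
$$
\|R_k(\Delta)\|_{(l)}=\|H(Z_{12})\|_{(2l)}\le\|Z\|_{(2l)}\le34\,\frac\mu\delta\,\tau^k\|\Delta\|_{(l)}.
$$
Proposition 1(2) gives (2).

### C.2. The lower bounds

Consider
$$
\Delta_\phi=\delta\cos\phi\;[u_r\ \ u_{r+1}]\begin{bmatrix}-\cos\phi&\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix}[v_r\ \ v_{r+1}]^T .
$$
Its two nonzero singular values equal $\delta\cos\phi$. In the singular bases of $X$, it changes only one $2\times2$ block, which becomes
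$$
\mu I+\delta\sin\phi\begin{bmatrix}\sin\phi&\cos\phi\\ \cos\phi&-\sin\phi\end{bmatrix}.
$$

For small $t$, $\mathcal P_r(X+t\Delta_0)=\mathcal P_r(X)-t\delta u_rv_r^T$. So at $\Delta_0$ every Taylor polynomial of order $k\ge1$ has the block $\operatorname{diag}(\mu,0)$. The block $\operatorname{diag}(0,\mu)$ is an admissible truncation. For this choice $R_k(\Delta_0)=(\mu/\delta)\Delta_0$, which forces $c\ge1$.

For small $\phi>0$ we have $\|\Delta_\phi\|_2<\delta$. As $\phi\to0$, the block of the truncation tends to $\frac\mu2\begin{bmatrix}1&1\\1&1\end{bmatrix}$, and that of the Taylor polynomial tends to $\operatorname{diag}(\mu,0)$. Both singular values of the difference equal $\mu/\sqrt2$. This forces $c\ge1/\sqrt2$ already in the range $\|\Delta\|_2<\delta$. ∎

## Appendix D. Proof of Theorem 3

Here $C$ and $c$ denote positive constants that depend only on $\varepsilon$. We may assume that $m$ is large. The hypotheses give $c\le\alpha_n\le\alpha_m\le C$ and $\theta\le C$. Let $t$ and $\zeta$ be complex, with $|t|\le t_0:=1/(\theta+\varepsilon)$ and $|\zeta|=s$. Put
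$$
G=(H(X)-\zeta)^{-1}=\begin{bmatrix}\zeta(XX^T-\zeta^2)^{-1}&X(X^TX-\zeta^2)^{-1}\\X^T(XX^T-\zeta^2)^{-1}&\zeta(X^TX-\zeta^2)^{-1}\end{bmatrix}.
$$
Then $\|G\|_2\le1/\varepsilon$. Since $|\zeta^2-\sigma_i^2|\ge|s^2-\sigma_i^2|$,
$$
\|G_{11}\|_F^2\le m\alpha_m^2,\qquad\|G_{22}\|_F^2\le m\alpha_n^2,\qquad\|G_{12}\|_F^2=\|G_{21}\|_F^2\le m\gamma.\tag{10}
$$

**Step 1: the free model.** Write $H(\Delta)=\sum_ag_aB_a$, where $B_{(i,j)}=H(e_ie_j^T)/\sqrt m$. Define
$$
\eta(Z)=\sum_aB_aZB_a=\frac1m\begin{bmatrix}(\operatorname{tr}Z_{22})I&Z_{21}^T\\Z_{12}^T&(\operatorname{tr}Z_{11})I\end{bmatrix}.
$$
Its block diagonal part $\eta_0(Z)$ satisfies $\|\eta(Z)-\eta_0(Z)\|_2\le\|Z\|_2/m$. Put $\Lambda=\sum_aB_a\otimes\ell_a$, and identify $Z$ with $Z\otimes1$. Then $\Lambda^*Z\Lambda=\eta(Z)$, and hence
$$
H(X)-\zeta+t(\Lambda+\Lambda^*)+t^2\eta(G)=(I+t\Lambda^*G)\,G^{-1}(I+tG\Lambda).\tag{11}
$$
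Factorizations of this kind are due to Haagerup and Lehner; see [18].

Let $D=\operatorname{diag}(\alpha_nI_m,\alpha_mI_n)$. By (10), $\eta_0(G^*DG)\preceq\theta^2D$. For large $m$ it follows that
$$
(G\Lambda)^*D(G\Lambda)=\eta(G^*DG)\preceq(\theta+\varepsilon/2)^2D.
$$
Iteration gives $\|(G\Lambda)^j\|_2\le C(\theta+\varepsilon/2)^j$. Replacing $\zeta$ by $\bar\zeta$ gives the same bound for $G^*\Lambda$. Since $t_0(\theta+\varepsilon/2)\le1-c$, Neumann series invert the outer factors in (11), with inverses of norm at most $C$. So the left side of (11) has an inverse of norm at most $C$. For large $m$ this remains true with $\eta_0$ in place of $\eta$.

**Step 2: the Gaussian model.** Put $Y=X+t\Delta$ and
$$
L=H(X)-\zeta+tH(\Delta)+t^2\eta_0(G)=\begin{bmatrix}-z_nI_m&Y\\Y^T&-z_mI_n\end{bmatrix},\qquad
z_p=\zeta\Big(1+\frac{t^2}m\sum_{i=1}^p\frac1{\zeta^2-\sigma_i^2}\Big).
$$
Apply Proposition 3 to $\begin{bmatrix}0&L\\L^*&0\end{bmatrix}$. Its parameters satisfy $v_1\le|t|$ and $v_2\le2|t|/\sqrt m$. By Step 1, the spectrum of its free model avoids $(-c,c)$. Taking $u$ to be a small multiple of $\sqrt m$ gives $\|L^{-1}\|_2\le C$ with probability at least $1-e^{-cm}$, for each fixed $(t,\zeta)$.

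With probability at least $1-e^{-m/2}$ we have $\|\Delta\|_2\le3$ [16], and then $L$ is $C$-Lipschitz in $(t,\zeta)$. A net of bounded size makes the bound on $L^{-1}$ simultaneous in $(t,\zeta)$, with probability at least $1-Ce^{-cm}$. We work on this event.

Using $|s^2-\sigma_i^2|^{-1}\le(s^2+\sigma_i^2)/(s^2-\sigma_i^2)^2$, we get
$$
|z_n/\zeta-1|\le|t|^2(\alpha_n^2+\gamma)\le t_0^2\theta^2\le1-c.
$$
Thus $|z_n|\ge c$. Put $z=z_nz_m$. The Schur complement formula gives $(L^{-1})_{22}=z_n(Y^TY-z)^{-1}$, so
$$
\|(Y^TY-z)^{-1}\|_2\le C.\tag{12}
$$

**Step 3: a moving contour.** The number $z=z(t,\omega)$ is polynomial in $t$ and rational in $\omega=\zeta^2$, with $z(0,\omega)=\omega$. For real $t$, it is the usual change of variable for information-plus-noise matrices [19]. Define
$$
P(t)=I-\frac1{2\pi i}\oint_{|\omega|=s^2}\big(z(t,\omega)-Y^TY\big)^{-1}\,\partial_\omega z(t,\omega)\,d\omega .
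$$
By (12), $P$ is holomorphic on a neighborhood of $|t|\le t_0$, and $\|P(t)\|_2\le C$ on this disc.

For small real $t$, the contour winds once around the $n-r$ smallest eigenvalues of $Y^TY$ and not around the others. Hence $YP(t)=\mathcal P_r(X+t\Delta)$ for such $t$. The identities $P^2=P$ and $\operatorname{tr}P=r$ extend to the disc, so $\|YP(t)\|_F\le C\sqrt r$. Cauchy's estimate now gives the bound on the coefficients.

For real $|t|\le t_0$, the real number $z(t,s^2)$ is never an eigenvalue of $Y^TY$, by (12). Exactly $r$ eigenvalues exceed it at $t=0$, and hence for all these $t$. So $\mathcal P_r(X+t\Delta)$ is real analytic on this interval and equals $YP(t)$ throughout. ∎

## Appendix E. Proof of Theorem 4

Let $\varrho_m$ be the radius of convergence, and put $t_*=\sigma_r\beta^{-1/4}$. For fixed $s$ in the gap we have $\gamma\to0$, $\alpha_n^2\to\beta/s^2$ and $\alpha_m^2\to1/s^2$. Thus $\theta\to\beta^{1/4}/s$. Apply Theorem 3 with $s=\sigma_r-\varepsilon$, use the Borel–Cantelli lemma, and let $\varepsilon\to0$ along a sequence. This gives $\liminf\varrho_m\ge t_*$ almost surely. It also shows that, for each $t\in(0,t_*)$, the series sums to $\mathcal P_r(X+t\Delta)$ for all large $m$.

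For the converse, fix a realization for which these facts hold, $\|\Delta\|_2$ stays bounded, and Proposition 4 holds at all rational $t>0$. Suppose that $\varrho_m>t_1>t_*$ along a subsequence. Let $Z_m(t)$ be the sum of the series on $|t|<t_1$, and put
$$
f_m(t)=\operatorname{tr}\big(Z_m(t)^TZ_m(t)\big).
$$

Let $\xi_1(t),\dots,\xi_n(t)$ be the eigenvalues of $(X+t\Delta)^T(X+t\Delta)$. The product
$$
\prod_{|I|=r}\Big(x-\sum_{i\in I}\xi_i(t)\Big)
$$
is symmetric in these eigenvalues, so it is a polynomial in $x$ and $t$. It vanishes at $x=f_m(t)$ for small real $t$, and hence on the whole disc. Thus $f_m(t)$ is always a sum of $r$ of the eigenvalues. In particular, the holomorphic functions $f_m$ are uniformly bounded on $|t|<t_1$.

At rational $t\in(0,t_*)$, Proposition 4 gives
$$
f_m(t)\to f(t):=\sum_{i=1}^r\frac{(\sigma_i^2+t^2)(\sigma_i^2+\beta t^2)}{\sigma_i^2}.
$$
By Vitali's theorem, the convergence holds on all of $|t|<t_1$.

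Now take a rational $t\in(t_*,t_1)$. The eigenvalues $\xi_i(t)$ are real, so $f_m(t)\le\sum_{i\le r}\sigma_i(X+t\Delta)^2$. However,
$$
\frac{(\sigma_i^2+t^2)(\sigma_i^2+\beta t^2)}{\sigma_i^2}-t^2(1+\sqrt\beta)^2=\frac{(\sigma_i^2-\sqrt\beta\,t^2)^2}{\sigma_i^2}\ge0,
$$
with strict inequality for $i=r$. Since $\sigma_r<t\beta^{1/4}$, Proposition 4 gives $\limsup f_m(t)<f(t)$. This contradiction proves $\limsup\varrho_m\le t_*$. ∎
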